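# Greedy tree packing stays within n/2 of the ideal loads

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what Galtier's first-fit algorithm for the strength $\sigma$ of a graph does when it is never stopped. On a connected unweighted multigraph with $n$ vertices and $m$ edges, it completes $t$ spanning trees in fewer than $t/\sigma+n/2$ passes over the edges, for every $t$, while $t/\sigma$ passes are necessary. More generally, in any greedy packing of $t$ trees, with any tie-breaking, the load of each edge is within $n/2$ of $t$ times its ideal load. Earlier bounds for general graphs grow like $\sqrt t$. When parallel edges are allowed, $n/2$ cannot be lowered for any $n$. It follows that after $nm^2/4$ trees a threshold on the loads gives an optimal partition, and we show that this order of magnitude is needed in the worst case. Finally, when ties are broken by a fixed order, a single restart, from loads read off the first $2nm^2$ trees, makes the greedy packing optimal up to rounding on every run of consecutive trees.

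**Key-words:** strength of a graph, greedy tree packing, first-fit, ideal loads, matroid, partition.

## 1 Introduction

Let $G=(V,E)$ be a connected unweighted graph with $n\ge2$ vertices and $m$ edges. Parallel edges are allowed and loops are not. For a partition $P$ of $V$, write $\delta P$ for the set of edges joining different parts. The *strength* of $G$, studied by Cunningham [7], is

$$\sigma=\min_{|P|\ge2}\frac{|\delta P|}{|P|-1}. \tag{1}$$

A partition attaining this minimum is called *optimal*. The strength governs the packing of trees.

**Theorem 1 ([17, 13])** *The largest number of pairwise edge-disjoint spanning trees of $G$ is $\lfloor\sigma\rfloor$.*

Galtier [10] approximates $\sigma$ by a first-fit rule, which we call $\mathcal A$. The edges are read in a fixed order, pass after pass. Each edge goes to the first forest of a list that does not already contain it and in which it closes no cycle. A pass supplies one copy of each edge, so by (1) at least $t/\sigma$ passes are needed to complete $t$ spanning trees. Galtier proves that $O(\log n/\varepsilon^2)$ passes give a packing within a factor $1+\varepsilon$ of the optimum.

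The rule itself does not involve $\varepsilon$, and can be run forever. Does it then fall further and further behind the optimal pace, or does it lose only a bounded number of passes? If so, how many?

The trees of $\mathcal A$ form a *greedy packing*: each is a minimum spanning tree for the loads created by the previous ones. Thorup [16] showed that in such a packing the frequency of an edge $e$ tends to an *ideal load* $\ell(e)$. If $\lambda$ is the edge connectivity and $t\ge 2\lambda\log m$, he bounds the difference between the load of $e$ after $t$ trees and $t\ell(e)$ by $O(\sqrt{t\log m/\lambda})$. Harb, Quanrud and Chekuri [12] identified the process with the Frank–Wolfe method. De Vos and Christiansen [8] gave a lower bound on the error, which Arkhipov and Kolmogorov [1] raised to $\Omega(\sqrt{t/\lambda})$ for $t<n^2/4$. For the related process of herding, a bounded error is known when the target is interior to the polytope, with a constant depending on its distance to the boundary [5, 2].

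We prove that the square-root growth always stops. For every graph and every tie-breaking, the error is less than $n/2$ at all times. This improves Thorup's bound once $t$ exceeds a constant times $\lambda n^2/\log m$. For every $n$, algorithm $\mathcal A$ comes arbitrarily close to $n/2$ on suitable multigraphs. The same method reduces the number of passes for accuracy $1+\varepsilon$ to $O(\min\{n/\varepsilon,\ \log(2+\varepsilon n)/\varepsilon^2\})$. We do not determine whether this logarithm is necessary.

Two exact results follow.

- The worst-case number of trees after which a threshold on the loads always gives an optimal partition is $\Theta(nm^2)$. Thorup's estimate gives $O(m^4\log m/\lambda)$.
- With a fixed order for ties, one restart yields a greedy sequence in which any $k$ consecutive trees have frequencies within $1/k$ of the ideal loads. Packings with error $O(1/k)$ were known to exist [8], and such sequences can be derived from the circular orderings of van den Heuvel and Thomassé [18]. Whether a simple greedy procedure reaches this error is left open in [1]. Our procedure does, after a preliminary run of $2nm^2$ trees.

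These results concern the greedy process, and we claim no record in running time. For fast algorithms we refer to [4, 15] in the approximate case and to [3] in the exact case.

Section 2 collects the facts that we need on ideal loads and on $\mathcal A$. Section 3 proves the bound $n/2$, and Section 4 gives the exact results. The matching lower bounds are in Section 5. Sections 3 and 4 use only the rank function, and so hold for any loopless matroid of rank $n-1$.

## 2 Some preliminary facts

We put $r=n-1$ and write $\operatorname{rk}(X)$ for the size of a largest forest in $X\subseteq E$. For a vector $x$ we write $x(X)=\sum_{e\in X}x(e)$, and for a real $u$ we write $u^+=\max(u,0)$. Floors, maxima, minima and inequalities of vectors are taken coordinate by coordinate. A scalar added to a vector is added to every coordinate.

**Definition 1** *A greedy packing is a sequence of spanning trees $T_1,T_2,\dots$ with loads $x_0=0$ and $x_t=x_{t-1}+\chi_{T_t}$, where $T_t$ is any minimum spanning tree for the weights $x_{t-1}$.*

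### 2.1 Properties of the ideal loads

**Definition 2** *Let $S_0=\emptyset$. While $S_{i-1}\ne E$, let $S_i$ be the largest set $S\supsetneq S_{i-1}$ that minimizes*

$$\frac{\operatorname{rk}(S)-\operatorname{rk}(S_{i-1})}{|S\setminus S_{i-1}|},$$

*and let $\rho_i$ be this minimum. The sets $E_i=S_i\setminus S_{i-1}$, $1\le i\le d$, are the levels of $G$. The ideal load of $e\in E_i$ is $\ell(e)=\rho_i$.*

Thus $\rho_i=r_i/m_i$, where $m_i=|E_i|$ and $r_i=\operatorname{rk}(S_i)-\operatorname{rk}(S_{i-1})$. Also $\ell(S_i)=\operatorname{rk}(S_i)$. We quote the following from Fujishige [9]; see also [1, Section 3.1].

**Fact 1** *The sets $S_i$ are well defined, $0<\rho_1<\dots<\rho_d\le1$, and $\ell(X)\le\operatorname{rk}(X)$ for all $X\subseteq E$.*

**Fact 2**

*(i) If $X\subseteq S_i$, then $\operatorname{rk}(S_i)-\operatorname{rk}(S_i\setminus X)\le\rho_i|X|$.*

*(ii) If $X\subseteq E\setminus S_{i-1}$, then $\operatorname{rk}(S_{i-1}\cup X)-\operatorname{rk}(S_{i-1})\ge\rho_i|X|$.*

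*(iii) We have $\sigma=1/\rho_d$. The components of $(V,S_{d-1})$ form an optimal partition, and every optimal partition $P$ has $\delta P\subseteq E_d$.*

PROOF. By Fact 1, the left side of (i) is at most $\ell(X)$, and the left side of (ii) is at least $\ell(X)$. This gives (i) and (ii). For any partition $P$,

$$|P|-1\le \operatorname{rk}(E)-\operatorname{rk}(E\setminus\delta P)\le\ell(\delta P)\le\rho_d|\delta P|,$$

and equality forces $\delta P\subseteq E_d$. The components of $(V,S_{d-1})$ have $|P|-1=r_d=\rho_d|E_d|\ge\rho_d|\delta P|$, so they attain equality. □

### 2.2 Monotonicity of first-fit

Fix an order on the edges of a graph, connected or not. For $x\in\mathbb Z^E$, let $K(x)$ be the forest found by Kruskal's algorithm when it scans the edges by increasing $x$, with ties broken by this order. Put

$$\Phi(x)=x+\chi_{K(x)}.$$

Clearly $\Phi(x+c)=\Phi(x)+c$ for every integer $c$, and $\Phi$ increases the sum of the coordinates by the rank of the graph.

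**Fact 3** *If $x\le x'$, then $\Phi(x)\le\Phi(x')$.*

PROOF. If $x(e)<x'(e)$, the inequality at $e$ is clear. If $x(e)=x'(e)$, every edge scanned before $e$ for $x'$ is also scanned before $e$ for $x$. So $e\in K(x)$ implies $e\in K(x')$. □

By [6], this is equivalent to the fact that $\Phi$ is nonexpansive for the $\ell_1$ norm, which appears in the proof of [1, Lemma 2.4]. The next fact is essentially [10, Lemma 5]. We give $\mathcal A$ an unlimited list of forests and number the passes from 1.

**Fact 4** *The $t$-th forest of $\mathcal A$ ends up as $T_t=K(x_{t-1})$, where $x_0=0$ and $x_t=\Phi(x_{t-1})$. The first $t$ trees are complete after exactly $\max_e x_t(e)$ passes.*

PROOF. By induction, the copies of $e$ that reach the $t$-th forest are those of the passes after $x_{t-1}(e)$. Only the first of them can be accepted. These first copies arrive in the order used by Kruskal's algorithm for $x_{t-1}$. So the forest becomes $K(x_{t-1})$, and it takes each of its edges $e$ in pass $x_t(e)$. □

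## 3 A bounded error

**Theorem 2** *In every greedy packing of $G$, for all $t\ge0$ and $e\in E$,*

$$|x_t(e)-t\ell(e)|<\frac n2. \tag{2}$$

*Moreover, for every $\theta\in(0,1]$,*

$$x_t(e)<(1+\theta)\,t\ell(e)+\frac{4+\ln(1+\theta n)}{\theta}. \tag{3}$$

The idea is that the histogram of the loads spreads no faster than a solution of the heat equation. However, the number of edges that move up past a given value is an integer. This rounding stops the spreading once there is about one tree edge for each value of the load.

Fix a level $i$ and write $\rho=\rho_i$. For $j\in\mathbb Z$, set

$$U_t(j)=\rho\sum_{e\in S_i}(x_t(e)-j)^+,\qquad D_t(j)=\rho\sum_{e\notin S_{i-1}}(j-x_t(e))^+.$$

Both sums include all the edges of $E_i$.

**Lemma 1** *For all $t$ and $j$ there are integers $p$ and $p'$ such that*

$$U_{t+1}(j)=U_t(j)+\rho p\le U_t(j-1)-(1-\rho)p, \tag{4}$$

$$D_{t+1}(j)=D_t(j)-\rho p'\le D_t(j-1)+(1-\rho)p'. \tag{5}$$

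PROOF. Let $T=T_{t+1}$ and $L=\{e:x_t(e)<j\}$. Since $T$ is a minimum spanning tree, $T\cap L$ spans $L$.

Put $X=S_i\setminus L$ and $p=|T\cap X|$. Then $U_{t+1}(j)=U_t(j)+\rho p$. The set $T\cap(L\cup X)$ is a forest, and $S_i\setminus X\subseteq L$. By submodularity and Fact 2(i),

$$p\le\operatorname{rk}(L\cup X)-\operatorname{rk}(L)\le\operatorname{rk}(S_i)-\operatorname{rk}(S_i\setminus X)\le\rho|X|.$$

Hence $U_t(j-1)=U_t(j)+\rho|X|\ge U_t(j)+p$, which gives (4).

Put $X'=L\setminus S_{i-1}$ and $p'=|T\cap X'|$. Then $D_{t+1}(j)=D_t(j)-\rho p'$. The set $S_{i-1}\cup(T\cap X')$ spans $S_{i-1}\cup X'$, so $p'\ge\rho|X'|$ by Fact 2(ii). Hence $D_t(j)=D_t(j-1)+\rho|X'|\le D_t(j-1)+p'$, which gives (5). □

We compare $U_t$ and $D_t$ with translates of a single function. For an integer $R\ge1$ and a real $u$, let

$$H_R(u)=\max_{q\in\{0,\dots,R\}}\Big(qu+\frac{q(R-q)}2\Big).$$

This function is nondecreasing, and $H_R(u)\ge Ru^+$. Passing from $q$ to $q+1$ adds $u+(R-1)/2-q$ to the expression. So the maximum is attained at

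$$\alpha(u)=\min\Big\{R,\ \big\lceil u+\tfrac{R-1}2\big\rceil^+\Big\}.$$

In particular $H_R(u)=0$ for $u\le-(R-1)/2$. We also have, for all real $u$ and $h$,

$$\alpha(u+1)\le\alpha(u)+1,\qquad H_R(u)+h\,\alpha(u)\le H_R(u+h). \tag{6}$$

**Lemma 2** *Let $H=H_R$ and let $u$ be real.*

*(i) If $U_t(j)\le H(u)$ and $U_t(j-1)\le H(u+1)$, then $U_{t+1}(j)\le H(u+\rho)$.*

*(ii) If $D_t(j)\le H(u)$ and $D_t(j-1)\le H(u-1)$, then $D_{t+1}(j)\le H(u-\rho)$.*

PROOF. (i) If $p\le\alpha(u)$, then (4) and (6) give

$$U_{t+1}(j)\le H(u)+\rho\,\alpha(u)\le H(u+\rho).$$

Otherwise, as $p$ is an integer, $p\ge\alpha(u)+1\ge\alpha(u+1)$. Then

$$U_{t+1}(j)\le H(u+1)-(1-\rho)\,\alpha(u+1)\le H(u+\rho).$$

(ii) If $p'\ge\alpha(u)$, then (5) and (6) give

$$D_{t+1}(j)\le H(u)-\rho\,\alpha(u)\le H(u-\rho).$$

Otherwise $p'\le\alpha(u)-1\le\alpha(u-1)$, and

$$D_{t+1}(j)\le H(u-1)+(1-\rho)\,\alpha(u-1)\le H(u-\rho).\qquad\square$$

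PROOF. **[Theorem 2].** Let $e\in E_i$.

*Upper bound in (2).* We claim that $U_t(j)\le H_r(\rho t-j)$ for all $t,j\ge0$. For $t=0$ the left side vanishes. For $j=0$ we have $U_t(0)\le\rho tr\le H_r(\rho t)$. The other cases follow by induction on $t$ from Lemma 2(i).

Taking $j=\lceil\rho t+(r-1)/2\rceil$ gives $U_t(j)=0$. So $x_t(e)\le j<\rho t+n/2$.

*Lower bound in (2).* We claim that $D_t(j)\le H_r(j-\rho t)$ for all $t\ge 0$ and $j\in\mathbb Z$. By Fact 2(ii), $\rho|E\setminus S_{i-1}|\le r$, so $D_0(j)\le rj^+\le H_r(j)$. Lemma 2(ii) gives the induction step.

Taking $j=\lfloor\rho t-(r-1)/2\rfloor$ gives $D_t(j)=0$. So $x_t(e)\ge j>\rho t-n/2$.

*Inequality (3).* If $\theta r<1$, then $n/2\le r<1/\theta$ and (2) suffices. Assume that $\theta r\ge1$, and put $v=(1+\theta)\rho$. We first show that

$$U_t(j)\le\frac r\theta\exp(\theta(vt-j))\qquad\text{for } t,j\ge0. \tag{7}$$

This holds for $t=0$. It holds for $j=0$ because $U_t(0)\le\rho tr$. Eliminating $p$ in (4) gives

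$$U_{t+1}(j)\le(1-\rho)U_t(j)+\rho\,U_t(j-1).$$

Since $1-\rho+\rho\exp(\theta)\le1+\rho\theta(1+\theta)\le\exp(\theta v)$, inequality (7) follows by induction.

Let $a=\ln(\theta r)/\theta\ge0$ and $R=2\lceil\sqrt2/\theta\rceil$. For $j\ge vt+a$, (7) gives

$$U_t(j)\le 1/\theta^2\le R^2/8=H_R(0). \tag{8}$$

We claim that $U_t(j)\le H_R(u)$ whenever $u:=vt+a+1-j$ is at most 1. For $t=0$ the left side vanishes. For $0\le u\le1$ the claim follows from (8). For $u<0$ and $t\ge1$, the induction hypothesis applies to $U_{t-1}(j)$ and $U_{t-1}(j-1)$, with arguments $u-v$ and $u-v+1$. Lemma 2(i) then gives $U_t(j)\le H_R(u-v+\rho)\le H_R(u)$.

Hence $U_t(j)=0$ for $j=\lceil vt+a+1+(R-1)/2\rceil$. We conclude that

$$x_t(e)<vt+a+\frac{\sqrt2}\theta+\frac52\le vt+\frac{4+\ln(\theta r)}\theta.\qquad\square$$

**Corollary 1** *Algorithm $\mathcal A$ completes $t$ trees in fewer than $t/\sigma+n/2$ passes. For $0<\varepsilon\le1$, it gives a fractional packing of value at least $\sigma/(1+\varepsilon)$ after $O(\min\{n/\varepsilon,\ \log(2+\varepsilon n)/\varepsilon^2\})$ passes.*

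PROOF. The first claim follows from (2), Fact 4 and $\ell(e)\le1/\sigma$.

Suppose that after $s$ passes the first $t$ trees are complete and the next is not. With weights $1/s$, these trees form a fractional packing of value $t/s$. Moreover $\max_e x_{t+1}(e)\ge s+1$.

As $\sigma\ge1$, (2) gives $t/s>\sigma(1-n/(2s))$. This is at least $\sigma/(1+\varepsilon)$ when $s\ge n/\varepsilon$.

Now take $\theta=\varepsilon/3$, and let $C$ be the last term of (3). Then $t/s>\sigma(1-(C+1)/s)/(1+\theta)$. This is at least $\sigma/(1+\varepsilon)$ when $s\ge3(C+1)/\varepsilon$. □

## 4 An exact packing

A *threshold partition* at time $t$ is the partition of $V$ into the components of $(V,\{e:x_t(e)<j\})$, for some integer $j$. For $\mathcal A$, these are the components of forest number $t+1$ after $j$ passes.

**Theorem 3**

*(i) In every greedy packing, if $t\ge nm^2/4$, then $\ell(e)<\ell(f)$ implies $x_t(e)<x_t(f)$. In particular, some threshold partition at time $t$ is optimal.*

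*(ii) Fix an order on $E$. From the first $2nm^2$ trees of $\mathcal A$, algorithm $\mathcal B$ below computes a vector $z\in\mathbb Z^E$ with the following property. For every $k\ge1$, any $k$ consecutive trees of the sequence $K(z),K(\Phi(z)),K(\Phi^2(z)),\dots$ use each edge $e$ either $\lfloor k\ell(e)\rfloor$ or $\lceil k\ell(e)\rceil$ times.*

After the restart, any $\lfloor\sigma\rfloor$ consecutive trees are therefore edge-disjoint, which realizes Theorem 1. Any $m_d$ consecutive trees, with weights $1/r_d$, form a fractional packing of value exactly $\sigma$.

Algorithm $\mathcal B$ is the following.

**Step 1:** Set $b:=2nm^2$, and run $\mathcal A$ to obtain $x_0,\dots,x_b$.

**Step 2:** For each edge $e$, find $\ell(e)$ as the fraction of denominator at most $m$ nearest to $x_b(e)/b$. Group the edges into levels, and set $y_t:=x_t-t\ell$.

**Step 3:** For each level $E_i$, find the largest $a<b$ such that $y_a\le\max_{a<t\le b}y_t$ on $E_i$. Set $\varphi:=\max_{a\le t\le b}y_t$ on $E_i$.

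**Step 4:** Return $z:=\lfloor\varphi+b\ell\rfloor$.

**Definition 3** *Consider a graph, connected or not, with an ordered set of $m'$ edges and with rank $r'$. Let $\rho=r'/m'$. A phase is a vector $\varphi$, with coordinates in $\frac1{m'}\mathbb Z$, such that*

$$\Phi(\lfloor\varphi+s\rho\rfloor)=\lfloor\varphi+(s+1)\rho\rfloor\qquad\text{for all } s\in\mathbb Z.$$

Taking a maximum along an orbit is a classical way to build eigenvectors of monotone maps [11]. Here a window of polynomial length is enough.

**Lemma 3** *In the setting of Definition 3, let $N=nm'^2$, and let $x_{b-N},\dots,x_b$ be integer vectors with $x_{t+1}=\Phi(x_t)$. Suppose that all coordinates of the vectors $y_t=x_t-t\rho$ lie in $(-n/2,n/2)$. Then some $a$ with $b-N\le a<b$ satisfies $y_a\le\max_{a<t\le b}y_t$. For every such $a$, the vector $\varphi=\max_{a\le t\le b}y_t$ is a phase.*

PROOF. As $a$ decreases, the vector $\max_{a\le t\le b}y_t$ does not decrease. Each of its $m'$ coordinates has at most $nm'$ possible values. So it changes fewer than $N$ times, and a suitable $a$ exists.

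For this $a$ we also have $\varphi=\max_{a<t\le b}y_t$. Put $z_s=\lfloor\varphi+s\rho\rfloor$. For $a\le t<b$ we have $z_s\ge x_t+\lfloor(s-t)\rho\rfloor$. By Fact 3,

$$\Phi(z_s)\ \ge\ \max_{a\le t<b}\big(x_{t+1}+\lfloor(s-t)\rho\rfloor\big)\ =\ \Big\lfloor\max_{a<t\le b}y_t+(s+1)\rho\Big\rfloor\ =\ z_{s+1}.$$

So the sum of the coordinates grows by at most $r'$ from $z_s$ to $z_{s+1}$, with equality only if $\Phi(z_s)=z_{s+1}$. But $z_{s+m'}=z_s+r'$, so this sum grows by $m'r'$ in any $m'$ consecutive steps. Equality therefore holds at every step. □

PROOF. **[Theorem 3].** (i) Let $e\in E_i$ and $f\in E_j$ with $i<j$. Then

$$\rho_j-\rho_i\ge\frac1{m_im_j}\ge\frac4{m^2}. \tag{9}$$

By (2), $x_t(f)-x_t(e)>4t/m^2-n\ge0$. Hence $S_{d-1}$ is the set of edges whose load is below $\min_{E_d}x_t$, and Fact 2(iii) applies.

(ii) By (2), $x_b(e)/b$ is within $1/(4m^2)$ of $\ell(e)$. Distinct fractions of denominator at most $m$ differ by at least $1/m^2$, so Step 2 is correct.

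Let $G_i$ be the graph with edge set $E_i$ obtained by contracting $S_{i-1}$ and deleting $E\setminus S_i$. It has rank $r_i$. Call a vector *separated* if its values on each level are strictly below its values on all later levels. For a separated vector, Kruskal's algorithm scans $E_1,E_2,\dots$ in turn. So $\Phi$ acts on each $E_i$ as the corresponding map of $G_i$.

By (i), $x_t$ is separated for $t\ge nm^2$, hence for $t\ge b-nm_i^2$. Lemma 3 and (2) show that Step 3 succeeds and gives a phase of each $G_i$.

All coordinates of $\varphi$ lie in $(-n/2,n/2)$. For $s\ge b$, (9) shows that the values of $\varphi+s\ell$ on a later level exceed those on an earlier level by more than $8n-n$. So $\lfloor\varphi+s\ell\rfloor$ is separated, and by induction

$$\Phi^{s-b}(z)=\lfloor\varphi+s\ell\rfloor\qquad\text{for all } s\ge b.$$

The load that $k$ consecutive trees put on $e$ thus has the form $\lfloor u+k\ell(e)\rfloor-\lfloor u\rfloor$. This is $\lfloor k\ell(e)\rfloor$ or $\lceil k\ell(e)\rceil$. □

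## 5 A family of tight examples

**Theorem 4**

*(i) Let $m>r\ge1$ be coprime. There is a graph $G_{m,r}$ with $n=r+1$ vertices, $m$ ordered edges and all ideal loads equal to $r/m$, which has an edge $s_0$ with the following property. In the run of $\mathcal A$, among any $nm^2+1$ consecutive times there is a time $t$ with*

$$x_t(s_0)-\frac{tr}m\ \ge\ \frac{r(m-r)+m-1}{2m}\ =\ \frac n2-\frac{r^2+1}{2m}. \tag{10}$$

*(ii) Let $r_1\ge1$ and $m_1\ge2r_1$ be coprime. There is a graph with $17r_1\le n\le19r_1$ vertices and $17m_1\le m\le18m_1$ ordered edges, and a time $t\ge nm^2/3100$, at which no threshold partition of $\mathcal A$ is optimal.*

Letting $m$ grow in (i) shows that $n/2$ is the best constant in (2) and in Corollary 1, for every $n$. For $m=2r-1$ and $r\ge2$ the graph is a simple fan, and the error still reaches $(n-1)/4$. Part (ii) matches Theorem 3(i) up to a constant factor.

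We now build $G_{m,r}$. Put

$$\rho=\frac rm,\qquad\bar\rho=1-\rho,\qquad\Lambda=(m-r)\rho=r\bar\rho.$$

The vertices are a hub and $v_1,\dots,v_r$. Each edge $e$ has a *position* $\psi(e)\in[0,\Lambda]$.

- For $1\le i\le r-1$, a *rim edge* at position $i\bar\rho$ joins $v_i$ to $v_{i+1}$.
- For $0\le i\le m-r$, a *spoke* $s_i$ at position $i\rho$ joins the hub to $v_{c+1}$, where $c$ is the number of rim edges of smaller position.

Modulo 1, the positions are the numbers $i\rho$ with $-r<i\le m-r$. So they represent each class of $\frac1m\mathbb Z/\mathbb Z$ exactly once. They are symmetric about $\Lambda/2$, so their mean is $\Lambda/2$. We order the edges by increasing position, which we picture from left to right. For $m=2r+1$ this is the ordered graph used in [1, Section 3.2].

**Lemma 4** *For every $u\in\frac1m\mathbb Z$ we have $\Phi(\lfloor u-\psi\rfloor)=\lfloor u+\rho-\psi\rfloor$. All ideal loads of $G_{m,r}$ equal $\rho$.*

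PROOF. Let $x=\lfloor u-\psi\rfloor$. Cut the line into blocks $(g,g+1]$, with $g\in u+\mathbb Z$. The weight $x$ is constant on each block and decreases from one block to the next. So Kruskal's algorithm scans the blocks from right to left, and each block from left to right.

We have $\lfloor u+\rho-\psi\rfloor=x+\chi_B$, where $B$ is the set of edges with a position in some interval $(g,g+\rho]$. The set $B$ has $r$ elements. It therefore suffices to show that each edge $f\notin B$ is spanned by edges scanned before it. Let $\psi(f)\in(g+\rho,g+1]$.

Suppose first that $g+\rho<0$. Then $g+1<\bar\rho$. All the rim edges and the last spoke lie in blocks further right, and they form a spanning tree.

Suppose now that $g+\rho\ge0$. Then $(g,g+\rho]$ contains the position of a spoke $s$. This spoke and the rim edges between $s$ and $f$ are scanned before $f$. If $f$ is a spoke, they form a cycle with $f$. If $f$ is a rim edge, then $g+1<\psi(f)+\bar\rho\le\Lambda$. So the rim edges after $f$ and the last spoke lie in blocks further right, and they complete the cycle.

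This proves the first claim. Applying it $m$ times gives $m$ spanning trees that use every edge exactly $r$ times. Hence $m\operatorname{rk}(X)\ge r|X|$ for all $X$, and there is a single level. □

The next proof uses an idea from the theory of periodic points of $\ell_1$-nonexpansive maps, namely that such maps preserve minima on periodic orbits [14].

**Lemma 5** *Every phase of $G_{m,r}$ has the form $c-\psi$ for a constant $c$.*

PROOF. Let $\varphi$ be a phase. Since $\rho$ and 1 generate $\frac1m\mathbb Z$, we have $\Phi(\lfloor u'+\varphi\rfloor)=\lfloor u'+\rho+\varphi\rfloor$ for all $u'\in\frac1m\mathbb Z$. For $u,u'\in\frac1m\mathbb Z$, put

$$w(u,u')=\sum_{e\in E}\min\big(\lfloor u-\psi(e)\rfloor,\lfloor u'+\varphi(e)\rfloor\big)-mu.$$

By Fact 3, $\Phi(\min(x,x'))\le\min(\Phi(x),\Phi(x'))$. Summing the coordinates and using Lemma 4 gives $w(u+\rho,u'+\rho)\ge w(u,u')$. On the other hand $w(u+1,u'+1)=w(u,u')$, and $m\rho$ is an integer. So the inequality is always an equality, and $w$ depends only on $u-u'$.

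Let $e_u$ be the unique edge for which $u-\psi(e_u)$ is an integer. The vector $\lfloor u-\psi\rfloor$ exceeds $\lfloor u-\frac1m-\psi\rfloor$ only at $e_u$, and by one unit. Hence

$$w(u,u')-w(u-\tfrac1m,u')+1=\begin{cases}1&\text{if }\varphi(e_u)+\psi(e_u)\ge u-u',\\0&\text{otherwise.}\end{cases}$$

The left side depends only on $u-u'$. So, for each $h\in\frac1m\mathbb Z$, whether $\varphi(e_u)+\psi(e_u)\ge h$ does not depend on $u$. Every edge is some $e_u$, so $\varphi+\psi$ is constant. □

PROOF. **[Theorem 4].** (i) Let $b$ be the last of the given times, and let $y_t=x_t-t\rho$. By (2) and Lemmas 3 and 5, there is an $a\ge b-nm^2$ such that

$$\max_{a\le t\le b}y_t=c-\psi$$

for some $c\in\frac1m\mathbb Z$. Since $\psi(s_0)=0$, we have $y_t(s_0)=c$ for some $t\in[a,b]$.

It remains to bound $c$. We have $x_b\le\lfloor c+b\rho-\psi\rfloor$. The fractional parts of the coordinates of $c+b\rho-\psi$ are $0,\frac1m,\dots,\frac{m-1}m$, in some order. Summing over the edges gives

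$$br\le mc+br-\frac{m\Lambda}2-\frac{m-1}2.$$

So $c\ge\Lambda/2+(m-1)/(2m)$, which is (10).

(ii) Choose integers $m_2\in[16m_1,17m_1)$ and $r_2$ with $r_2m_1-r_1m_2=1$. Then $16r_1<r_2\le17r_1<m_2$. Identify the hubs of $G_{m_1,r_1}$ and $G_{m_2,r_2}$, and keep the order of the edges within each. The resulting graph has the announced size, and $\mathcal A$ runs independently on its two parts. Its levels are their edge sets $E_1$ and $E_2$, and $\rho_2-\rho_1=1/(m_1m_2)$.

By Fact 2(iii), an optimal partition $P$ has $\delta P\subseteq E_2$ and $|P|-1=r_2|\delta P|/m_2$. Since $r_2$ and $m_2$ are coprime, this forces $\delta P=E_2$.

Apply (i) to $G_{m_1,r_1}$. There is a time $t\in[2r_1m_1^2,\,4r_1m_1^2]$ at which its spoke $s_0$ satisfies

$$x_t(s_0)>t\rho_1+\frac{r_1}4\ge t\rho_1+\frac t{m_1m_2}=t\rho_2\ge\min_{E_2}x_t.$$

The last inequality holds because $t\rho_2$ is the average load on $E_2$. Note also that $t\ge2(n/19)(m/18)^2\ge nm^2/3100$.

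Suppose that the components of $L=\{e:x_t(e)<j\}$ form an optimal partition $P$. No edge of $E_2=\delta P$ lies in $L$, so $j\le\min_{E_2}x_t\le x_t(s_0)-1$. Consider the last of the first $t$ trees that contains $s_0$. When this tree was chosen, $s_0$ had load at least $j$, and all edges of $L$ had load less than $j$. As it was a minimum spanning tree, $L$ does not connect the ends of $s_0$. So $s_0\in\delta P=E_2$, a contradiction. □
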